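# A short proof by averaging of a strong convergence theorem for split feasibility and fixed point problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu, Tang and Chang proved the strong convergence of a viscosity forward–backward algorithm for a split feasibility and fixed point problem in Hilbert spaces, assuming that a solution exists. We give a short, self-contained proof of their theorem. The error of the iterates is bounded in terms of a running average, and one telescoping inequality shows that the weak cluster points of this average are solutions. The proof needs no asymptotic regularity of the iterates, no demiclosedness principle and no calculus of averaged mappings. The assumptions on the viscosity parameters are unchanged. The two step size sequences need only lie in their admissible open intervals and converge to points of those intervals, so their bounded variation is no longer required.

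**MSC:** 47H05; 47H09; 47H10; 47J25

**Keywords:** Split feasibility; Maximal monotone operators; Fixed point problems; Viscosity approximation; Weighted means; Strong convergence

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set whose image under a linear operator lies in another. Versions in which these sets consist of zeros of monotone operators or of fixed points were studied in [2–4].

Let $H_1,H_2$ be real Hilbert spaces. Zhu, Tang and Chang [5] considered the problem of finding $x^*\in H_1$ such that

$$0\in Ax^*+Bx^*,\qquad Lx^*\in F(T),\qquad x^*\in F(S). \tag{1.1}$$

Here $A$ is $\beta$-inverse strongly monotone, $B$ is maximal monotone, $L:H_1\to H_2$ is bounded and linear, and $S,T$ are nonexpansive. Given a contraction $f$ and a point $x_0\in H_1$, their algorithm is

$$\begin{cases}u_n=J^B_{\lambda_n}\big(x_n-\lambda_nAx_n-\gamma_nL^*(I-T)Lx_n\big),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Su_n,\end{cases}\qquad n\ge0. \tag{1.2}$$

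Their main result [5, Theorem 3.2] assumes that the solution set $\Gamma$ of (1.1) is nonempty, that

$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \sum_n|\alpha_{n+1}-\alpha_n|<\infty, \tag{1.3}$$

and that, for some constants $a,b_1,b_2$,

$$\begin{aligned}&0<a\le\lambda_n\le b_1<\frac{\beta}{2}, &&\sum_n|\lambda_{n+1}-\lambda_n|<\infty,\\ &0<a\le\gamma_n\le b_2<\frac1{2\|L\|^2}, &&\sum_n|\gamma_{n+1}-\gamma_n|<\infty.\end{aligned} \tag{1.4}$$

It concludes that $\{x_n\}$ and $\{u_n\}$ converge strongly to the point $z=P_\Gamma f(z)$.

For $A=0$, $B=0$ and $T=I$, this is the convergence theorem of Wittmann [6] for Halpern's iteration [7], in the viscosity form due to Moudafi [8] and Xu [9], for self-mappings of $H_1$. The proof in [5] follows the scheme that is customary for such results:

- (a) estimate the difference of consecutive iteration operators along the orbit;
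- (b) deduce that $\|x_{n+1}-x_n\|\to0$;
- (c) deduce that the fixed point residuals tend to zero;
- (d) locate the weak cluster points of $\{x_n\}$ by the demiclosedness principle.

The same scheme appears in the closely related work of Iiduka and Takahashi [10], Boţ and Meier [11] and May [12].

The shortest route to the theorem that we know from earlier results combines the theorem of Aoyama, Kimura, Takahashi and Toyoda [13] on sequences of nonexpansive mappings with Suzuki's reduction [14] of viscosity iterations to Halpern iterations. On that route, (a) must still be verified, and asymptotic regularity is proved inside [13]. Methods that avoid (b) by strong quasinonexpansiveness, as in [15], do not cover an arbitrary nonexpansive $S$, such as $S=-I$.

The purpose of this paper is to replace (a)–(d) by one recursion. We observe that it suffices to locate the weak cluster points of a weighted average of the iterates, and that this can be done directly. The average is used only in the proof, and the algorithm is unchanged. As a by-product, (1.4) can be weakened to convergence of the step sizes within their admissible ranges (Theorem 3.2).

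Several ingredients are classical. Testing a weak limit of averages by a telescoping sum comes from proofs of Baillon's nonlinear ergodic theorem [16, 17]. Weighted means were used for splitting methods by Passty [18], and Banach limits were used for Halpern's iteration by Shioji and Takahashi [19]. The equality argument in Lemma 3.1(ii) is of the kind used by Bruck and Reich [20]. What we add is the use of the average (3.6), whose weights match the viscosity recursion, in place of asymptotic regularity. We do not know of an earlier proof along these lines.

## 2 Preliminaries

Let $H$ be a real Hilbert space. We write $\rightharpoonup$ for weak convergence and $F(U)$ for the fixed point set of a mapping $U$. We use the following textbook facts (see [21]).

Every bounded sequence in $H$ has a weakly convergent subsequence. For a nonempty closed convex set $C\subset H$, the metric projection $P_C$ is nonexpansive, and $\langle x-P_Cx,\,y-P_Cx\rangle\le0$ for all $x\in H$ and $y\in C$.

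A mapping $A:H\to H$ is $\beta$-inverse strongly monotone ($\beta$-ism), where $\beta>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2,\qquad\forall x,y\in H.$$

Let $U:H\to H$ be nonexpansive. Then $I-U$ is $\frac12$-ism, as one sees by squaring

$$\big\|(x-y)-\big((I-U)x-(I-U)y\big)\big\|\le\|x-y\|.$$

Also, $F(U)$ is closed and convex, since it is the intersection over $y\in H$ of the closed convex sets $\{x:\|x-Uy\|\le\|x-y\|\}$.

Let $B:H\to2^H$ be maximal monotone and let $\lambda>0$. By Minty's theorem, the resolvent $J^B_\lambda=(I+\lambda B)^{-1}$ is a single-valued mapping defined on all of $H$. Thus

$$u=J^B_\lambda x\iff x-u\in\lambda Bu. \tag{2.1}$$

Monotonicity of $B$ then gives

$$\|J^B_\lambda x-J^B_\lambda y\|^2+\|(x-J^B_\lambda x)-(y-J^B_\lambda y)\|^2\le\|x-y\|^2. \tag{2.2}$$

We need one familiar lemma on real sequences (compare Xu [22]). We include the proof because our sequences may take negative values.

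**Lemma 2.1** *Let $t_n\in(0,1)$ with $\sum t_n=\infty$, let $\varepsilon_n\to0$, and let $c_n\ge0$ with $\sum c_n<\infty$. If a real sequence $\{s_n\}$ satisfies*

$$s_{n+1}\le(1-t_n)s_n+t_n\varepsilon_n+c_n,\qquad\forall n\ge0,$$

*then $\limsup_n s_n\le0$.*

*Proof* Given $\varepsilon>0$, choose $N$ such that $\varepsilon_n\le\varepsilon$ for $n\ge N$ and $\sum_{k\ge N}c_k\le\varepsilon$. By induction, for $n\ge N$,

$$s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{k=N}^n(1-t_k)+\sum_{k=N}^nc_k.$$

The product tends to $0$, so $\limsup_n s_n\le2\varepsilon$. □

## 3 Main results

In this section, $A:H_1\to H_1$ is $\beta$-ism, $B:H_1\to2^{H_1}$ is maximal monotone, $L:H_1\to H_2$ is bounded and linear, and $S:H_1\to H_1$ and $T:H_2\to H_2$ are nonexpansive. We put

$$\Gamma:=F(S)\cap(A+B)^{-1}(0)\cap L^{-1}F(T),$$

$$\Delta:=\big\{(\lambda,\gamma):\ 0<\lambda<\beta,\ \gamma>0,\ 2\gamma\|L\|^2<1\big\}.$$

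For $(\lambda,\gamma)\in\Delta$, define

$$K_{\lambda,\gamma}:=I-\lambda A-\gamma L^*(I-T)L,\qquad R_{\lambda,\gamma}:=J^B_\lambda K_{\lambda,\gamma}.$$

**Lemma 3.1** *Suppose that $\Gamma\ne\emptyset$. Let $(\lambda,\gamma)\in\Delta$ and $R:=R_{\lambda,\gamma}$. Then:*

(i) *$R$ is nonexpansive and fixes every point of $\Gamma$;*

(ii) *$F(SR)=\Gamma$;*

(iii) *if $(\lambda_n,\gamma_n)\in\Delta$ and $(\lambda_n,\gamma_n)\to(\lambda,\gamma)$, then $R_{\lambda_n,\gamma_n}x\to Rx$ for each $x\in H_1$.*

*Proof* (i) Write $K:=K_{\lambda,\gamma}$. For $x,y\in H_1$, put

$$\xi:=Ax-Ay,\qquad\eta:=(I-T)Lx-(I-T)Ly,$$

so that $Kx-Ky=x-y-\lambda\xi-\gamma L^*\eta$. We have

$$\langle\xi,x-y\rangle\ge\beta\|\xi\|^2,\qquad 2\langle L^*\eta,x-y\rangle=2\langle\eta,Lx-Ly\rangle\ge\|\eta\|^2,$$

and $\|\lambda\xi+\gamma L^*\eta\|^2\le2\lambda^2\|\xi\|^2+2\gamma^2\|L\|^2\|\eta\|^2$. Applying (2.2) to $Kx,Ky$ and expanding $\|Kx-Ky\|^2$, we obtain

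$$\begin{aligned}\|Rx-Ry\|^2\le\|x-y\|^2&-2\lambda(\beta-\lambda)\|\xi\|^2-\gamma\big(1-2\gamma\|L\|^2\big)\|\eta\|^2\\&-\|(Kx-Rx)-(Ky-Ry)\|^2.\end{aligned} \tag{3.1}$$

Hence $R$ is nonexpansive. If $Lx\in F(T)$, then $Kx=x-\lambda Ax$, and (2.1) gives

$$Rx=x\iff0\in Ax+Bx. \tag{3.2}$$

In particular, $R$ fixes every point of $\Gamma$.

(ii) By (i), $\Gamma\subset F(SR)$. Conversely, let $SRx=x$ and pick $y\in\Gamma$. Since

$$\|x-y\|=\|SRx-SRy\|\le\|Rx-Ry\|,$$

the three subtracted terms in (3.1) vanish. From $\eta=0$ we get $Lx\in F(T)$. From $\xi=0$ and $\eta=0$ we get $Kx-Ky=x-y$, so the vanishing of the third term means that $x-Rx=y-Ry=0$. Therefore $Sx=SRx=x$, and $0\in Ax+Bx$ by (3.2). Thus $x\in\Gamma$.

(iii) Let $u:=Rx$ and $b:=(Kx-u)/\lambda$. By (2.1), $b\in Bu$, and hence $u=J^B_{\lambda_n}(u+\lambda_nb)$. By (2.2),

$$\|R_{\lambda_n,\gamma_n}x-u\|\le\|K_{\lambda_n,\gamma_n}x-u-\lambda_nb\|\to\|Kx-u-\lambda b\|=0.\qquad\square$$

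**Theorem 3.2** *Suppose that $\Gamma\neq\emptyset$, and let $f:H_1\to H_1$ be a contraction with constant $\alpha\in(0,1)$. Assume that $\{\alpha_n\}$ satisfies (1.3) and that*

$$(\lambda_n,\gamma_n)\in\Delta\ \text{ for all } n,\qquad(\lambda_n,\gamma_n)\to(\lambda,\gamma)\in\Delta. \tag{3.3}$$

*Then, for every $x_0\in H_1$, the sequences $\{x_n\}$ and $\{u_n\}$ defined by (1.2) converge strongly to the unique point $z\in\Gamma$ with $z=P_\Gamma f(z)$.*

*In particular, this conclusion holds under (1.3) and (1.4), which is [5, Theorem 3.2].*

*Proof* A real sequence of bounded variation converges, so (1.4) implies (3.3). It therefore suffices to prove the first assertion.

Put $U_n:=SR_{\lambda_n,\gamma_n}$ and $U:=SR_{\lambda,\gamma}$. By Lemma 3.1, these mappings are nonexpansive, each has fixed point set $\Gamma$, and $U_n\to U$ pointwise. In particular, $\Gamma$ is closed and convex, and the contraction $P_\Gamma f$ has a unique fixed point $z$. Set

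$$t_n:=(1-\alpha)\alpha_n,\qquad v:=\frac{f(z)-z}{1-\alpha}.$$

Then $\{t_n\}$ also satisfies (1.3), and $\langle v,p-z\rangle\le0$ for all $p\in\Gamma$.

First we bound the error by means of an average. Since

$$x_{n+1}-z-t_nv=\alpha_n\big(f(x_n)-f(z)\big)+(1-\alpha_n)(U_nx_n-U_nz),$$

we have

$$\|x_{n+1}-z-t_nv\|\le(1-t_n)\|x_n-z\|. \tag{3.4}$$

By induction, $\|x_n-z\|\le\max\{\|x_0-z\|,\|v\|\}$. So $\{x_n\}$, $\{f(x_n)\}$ and $\{U_nx_n\}$ are bounded. Squaring (3.4) gives

$$\|x_{n+1}-z\|^2\le(1-t_n)\|x_n-z\|^2+2t_n\langle v,x_{n+1}-z\rangle. \tag{3.5}$$

Define the running average

$$m_0:=x_0,\qquad m_{n+1}:=(1-t_n)m_n+t_nx_{n+1}. \tag{3.6}$$

By (3.5), the numbers $r_n:=\|x_n-z\|^2-2\langle v,m_n-z\rangle$ satisfy $r_{n+1}\le(1-t_n)r_n$, so $\limsup_n r_n\le0$. The sequence $\{m_n\}$ is bounded. Choose a subsequence $m_{n_j}\rightharpoonup p$ along which $\langle v,m_n-z\rangle$ tends to its upper limit. Then

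$$\limsup_{n\to\infty}\|x_n-z\|^2\le2\langle v,p-z\rangle. \tag{3.7}$$

Next we show that $Up=p$. Put $d_n:=\|x_n-p\|^2$ and

$$h(x):=\|x-Up\|^2-\|x-p\|^2=\|p-Up\|^2+2\langle x-p,\,p-Up\rangle.$$

The function $h$ is affine and weakly continuous. Since $U_n$ is nonexpansive,

$$\|x_{n+1}-Up\|\le\alpha_n\|f(x_n)-U_nx_n\|+\|x_n-p\|+\|U_np-Up\|.$$

The first and last terms on the right tend to $0$, and the middle one is bounded. Squaring and subtracting $d_{n+1}$, we obtain the telescoping inequality

$$h(x_{n+1})\le d_n-d_{n+1}+\varepsilon_n,\qquad\text{where }\varepsilon_n\to0. \tag{3.8}$$

Let $s_n:=h(m_n)+t_nd_n$. By (3.6), (3.8) and the affinity of $h$,

$$\begin{aligned}s_{n+1}&=(1-t_n)h(m_n)+t_nh(x_{n+1})+t_{n+1}d_{n+1}\\&\le(1-t_n)s_n+t_n(t_nd_n+\varepsilon_n)+|t_{n+1}-t_n|\,d_{n+1}.\end{aligned} \tag{3.9}$$

Since $\{d_n\}$ is bounded, Lemma 2.1 gives $\limsup_n s_n\le0$. As $h(m_n)\le s_n$, it follows that

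$$\|p-Up\|^2=h(p)=\lim_{j\to\infty}h(m_{n_j})\le0.$$

Thus $p\in F(U)=\Gamma$, so the right side of (3.7) is at most $0$, and $x_n\to z$. Finally, Lemma 3.1(i) gives $\|u_n-z\|\le\|x_n-z\|\to0$. □

**Remark 3.3** Condition (3.3) is strictly weaker than (1.4). It allows $\lambda_n$ to range over $(0,\beta)$ rather than $(0,\beta/2)$. It also allows sequences of unbounded variation, such as

$$\lambda_n=\frac\beta4+\frac{(-1)^n\beta}{8\sqrt{n+1}}.$$

**Remark 3.4** The proof that $x_n\to z$ uses only these properties of the operators: $U_n$ and $U$ are nonexpansive self-mappings of a Hilbert space, $U_n\to U$ pointwise, and $\emptyset\ne F(U)\subset F(U_n)$ for all $n$. It therefore shows that, under these hypotheses and (1.3), the iteration

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)U_nx_n$$

converges strongly to $z=P_{F(U)}f(z)$ for every contraction $f$. In this setting, the hypothesis of [13] that $\sum_n\sup_{x\in D}\|U_{n+1}x-U_nx\|<\infty$ for bounded sets $D$ is not needed.

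Taking $A=0$ removes the upper bound on $\lambda_n$.

**Corollary 3.5** *Let $B,L,S,T,f,\{\alpha_n\}$ be as in Theorem 3.2, let $A=0$, and suppose that $\Gamma=F(S)\cap B^{-1}(0)\cap L^{-1}F(T)$ is nonempty. Let $\{\lambda_n\}$ and $\{\gamma_n\}$ be positive sequences with positive finite limits, and let $2\|L\|^2\sup_n\gamma_n<1$. Then the sequences (1.2) converge strongly to $z=P_\Gamma f(z)$.*

*Proof* The zero operator is $\beta$-ism for every $\beta>0$. Apply Theorem 3.2 with $\beta>\sup_n\lambda_n$. □

## 4 Applications

The three applications given in [5] follow under the weaker step size condition. Below, $L,S,T,f,\{\alpha_n\}$ are as in Theorem 3.2, and $C$ is a nonempty closed convex subset of $H_1$.

### 4.1 Application to variational inequality problem

Let $\mathrm{VIP}(C,A)$ be the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

**Theorem 4.1** *Let $A:H_1\to H_1$ be $\beta$-ism, assume (3.3), and suppose that $\Gamma_1:=F(S)\cap\mathrm{VIP}(C,A)\cap L^{-1}F(T)$ is nonempty. Then the sequences (1.2), with $P_C$ in place of $J^B_{\lambda_n}$, converge strongly to $z=P_{\Gamma_1}f(z)$.*

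*Proof* The normal cone operator $B=N_C$ is maximal monotone, its resolvents equal $P_C$, and $(A+N_C)^{-1}(0)=\mathrm{VIP}(C,A)$. Apply Theorem 3.2. □

### 4.2 Application to convex minimization problem

**Theorem 4.2** *Let $g:H_1\to\mathbb R$ be convex and Fréchet differentiable, with $\nabla g$ Lipschitz continuous with constant $\kappa>0$. Assume (3.3) with $\beta=1/\kappa$, and suppose that $\Gamma_2:=F(S)\cap\arg\min_Cg\cap L^{-1}F(T)$ is nonempty. Then the sequences (1.2), with $A=\nabla g$ and $P_C$ in place of $J^B_{\lambda_n}$, converge strongly to $z=P_{\Gamma_2}f(z)$.*

*Proof* By the Baillon–Haddad theorem [23], $\nabla g$ is $\frac1\kappa$-ism. Since $\mathrm{VIP}(C,\nabla g)=\arg\min_Cg$, Theorem 4.1 applies. □

### 4.3 Application to split common fixed point problem

**Theorem 4.3** *Let $V:H_1\to H_1$ be nonexpansive, assume (3.3) with $\beta=\frac12$, and suppose that $\Gamma_3:=F(S)\cap F(V)\cap L^{-1}F(T)$ is nonempty. Then, for every $x_0\in H_1$, the sequences*

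$$u_n=(1-\lambda_n)x_n+\lambda_nVx_n-\gamma_nL^*(I-T)Lx_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Su_n$$

*converge strongly to $z=P_{\Gamma_3}f(z)$.*

*Proof* Apply Theorem 3.2 with $B=0$ and the $\frac12$-ism operator $A=I-V$. □
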